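\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title{Unanimity by Mutual Veto: A Short Proof of the\\
Possibility Frontier for Compositional Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Kondor and Ngo model an agent as a distribution whose welfare is its
own log score, and ask when pooling can benefit every member of a group.
Their possibility frontier says that this cannot happen under linear
pooling or on two outcomes, but can happen under logarithmic pooling on
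three or more. We give a short, self-contained proof of all three parts.
For existence, two camps share a first choice and nearly veto each other's
second choice, so the pool concentrates on the outcome everyone likes best.
The only analytic fact used is that $x^\gamma\log x\to0$ as $x\downarrow0$
for $\gamma>0$, and one construction covers every number of agents, every
outcome space of size at least three, and all admissible weights. The linear
impossibility follows from monotonicity of the logarithm, and the binary
impossibility reduces to the linear one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture two personas inside a language model, about to choose among three
tokens. Both like the first token best. Left alone, however, one persona
would emit the second token a third of the time and almost never the third,
while the other would do the reverse. Now average their logits. Each
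persona suppresses the other's second choice, and the model emits the first
token almost every time. Both personas obtain their favorite outcome more
reliably together than either did alone.

This observation is essentially all that is needed for the positive half of
the central theorem of \citet{LKN}. In their theory of compositional agency,
an agent is a distribution $P_i$, its welfare at an outcome $o$ is
$\log P_i(o)$, and a group acts through an opinion pool
\citep{Stone,GenestZidek}. Their \emph{sharp possibility frontier}
(Theorems 8--10 of that paper) determines when all members can strictly gain
from pooling. It is the theorem we reprove here. Their results on recursion
and on the Waluigi effect are separate, and we do not revisit them.

The original existence proof also uses a shared favorite outcome, but it lets
every agent become nearly certain of that outcome. The gains then tend to
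zero, and their signs must be recovered by estimating a partition function,
two entropies and a Kullback--Leibler divergence. We keep the agents
uncertain and let only the pool become certain. The gains then tend to
positive constants, and there are no rates to compare. We know of no proof of
the frontier other than the original one. Appendix~\ref{app:motivation}
compares the two arguments and records which ideas are borrowed.

\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{Existence by mutual veto:} We prove the existence theorem
directly from the definition of the welfare gap, with no entropy, divergence
or Taylor expansion. The same lines give $n$ pairwise distinct agents on any
outcome space with at least three elements. The original construction is
carried out on $n+1$ outcomes.
\item \textbf{One obstruction for both impossibilities:} A single identity
shows that a mixture of distinct agents harms one of them. On two outcomes a
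logarithmic pool is such a mixture, so the binary case needs no separate sign
analysis and holds for any number of agents.
\item \textbf{A single parent for all weights:} As a supplement, not used in
the proof of the frontier, we exhibit one distribution that splits into
strictly benefiting near-duplicates for every admissible choice of weights.
\end{itemize}

\section{Modeling Setup}\label{sec:setup}

The definitions are those of \citet{LKN}. The outcome space $\mathcal O$ is
finite, and an \emph{agent} is a strictly positive probability distribution on
$\mathcal O$. We write functions on $\mathcal O$ as vectors, and $P\propto w$
means that $P$ is $w$ divided by the sum of its entries. A group consists of
$n\ge2$ agents $P_1,\dots,P_n$ and \emph{weights} $\beta_i\ge0$ with
$\sum_i\beta_i=1$.

\begin{definition}[Opinion pools]
The \emph{linear pool} of the group is $P=\sum_i\beta_iP_i$. Its
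\emph{logarithmic pool} is $P\propto\prod_iP_i^{\beta_i}$.
\end{definition}

\begin{definition}[Welfare gap]
The welfare gap of agent $i$ at a distribution $P$ is
\[
\Delta_i=\Delta_{P_i}(P):=\E_P[\log P_i]-\E_{P_i}[\log P_i].
\]
A group with pool $P$ is \emph{strictly unanimous} if $\Delta_i>0$ for all $i$.
\end{definition}

Normalizing constants can be ignored in two places. If $P_i\propto w_i$, then
the logarithmic pool is proportional to $\prod_iw_i^{\beta_i}$. Also, since
$\log P_i-\log w_i$ is constant,
\begin{equation}\label{eq:gap}
\Delta_i=\E_P[\log w_i]-\E_{P_i}[\log w_i].
\end{equation}

\section{The Possibility Frontier Under Epistemic Utility}\label{sec:frontier}

We state the three parts in their original order. Complete proofs are in
Appendix~\ref{app:proofs}. The first part concerns two outcomes;
\citet{LKN} prove it for two agents.

\begin{theorem}[Impossibility on two outcomes]\label{thm:binary}
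Let $|\mathcal O|=2$, let all weights be positive, and let $P$ be the
logarithmic pool. Either all agents coincide and all gaps are zero, or
$\Delta_i<0$ for some $i$.
\end{theorem}

A third outcome removes the obstruction, however many agents there are.

\begin{theorem}[Existence on three or more outcomes]\label{thm:existence}
Let $n\ge2$ and $|\mathcal O|\ge3$, and fix any weights with
$\max_i\beta_i<1$. There are pairwise distinct agents $P_1,\dots,P_n$ on
$\mathcal O$ whose logarithmic pool satisfies $\Delta_i>0$ for every $i$.
\end{theorem}

\paragraph{Interpretation.}
The personas of Section~\ref{sec:intro} are $w_1=(2,1,\varepsilon)$ and
$w_2=(2,\varepsilon,1)$. With equal weights their pool is proportional to
$(2,\sqrt\varepsilon,\sqrt\varepsilon)$. As $\varepsilon\to0$, the expectation
of $\log w_i$ tends to $\log2$ under the pool and to $\frac23\log2$ under
$P_i$, so each gap tends to $\frac13\log2$. The general proof puts one agent
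in the first camp and all the others in the second.

\medskip
Linear pooling has no veto, and additional outcomes do not help it.

\begin{theorem}[Impossibility for linear pools]\label{thm:linear}
Let $\mathcal O$ be any finite set, let all weights be positive, and let $P$
be the linear pool. Either all agents coincide and all gaps are zero, or
$\Delta_i<0$ for some $i$.
\end{theorem}

In particular, under the hypotheses of Theorem~\ref{thm:binary} or
\ref{thm:linear}, one cannot have all $\Delta_i\ge0$ with at least one
inequality strict. Together with Remark~\ref{rem:weights}, the three theorems
settle every case. For prescribed $n\ge2$, outcome space, weights and pooling
rule, a strictly unanimous group exists if and only if the pool is
logarithmic, $|\mathcal O|\ge3$ and $\max_i\beta_i<1$.

\section{Decomposing a Single Parent Agent}\label{sec:parent}

The pool built for Theorem~\ref{thm:existence} depends on the weights. One may
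ask for a parent distribution that works for all weights at once. A different
construction, proved in Appendix~\ref{app:parent}, provides one.

\begin{proposition}[One parent for all weights]\label{prop:parent}
Let $|\mathcal O|\ge3$ and $Q_t\propto(e^t,e^{-t},16,\dots,16)$. For any
$n\ge2$, any weights with $\max_i\beta_i<1$ and any $\eta\in(0,1]$, there are
$t_1,\dots,t_n\in[-\eta,\eta]$ such that $Q_{t_1},\dots,Q_{t_n}$ form a
strictly unanimous group with logarithmic pool $Q_0$.
\end{proposition}

\paragraph{Interpretation.}
\citet[Appendix H]{LKN} show that tilts $P_i\propto Pe^{\eta h_i}$ with
$\sum_i\beta_ih_i=0$ are not strictly unanimous for small $\eta>0$, provided
that some covariance $\Cov_P(h_i,\log P)$ is nonzero. Our tilts of $Q_0$ are
multiples of $(1,-1,0,\dots,0)$, for which this covariance vanishes by
symmetry. The construction is therefore consistent with their result, and
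shows that its covariance hypothesis cannot be dropped.

\section{Conclusion}

The possibility frontier rests on two facts. A mixture of distinct agents
always harms one of them, and on two outcomes a logarithmic pool is still a
mixture. With a third outcome, mutual vetoes can carry the logarithmic pool
toward the agents' common first choice while the agents themselves stay
uncertain. Both facts can be read directly from the definition of the welfare
gap.

\section*{Impact Statement}

This paper simplifies the proof of a theorem about finite probability
distributions. The personas in the introduction are an illustration, and we
make no empirical claim about trained models.

\appendix

\section{Motivating the Argument}\label{app:motivation}

All three proofs in \citet[Appendix E]{LKN} pass through the identity
\[
\Delta_i=H(P_i)-H(P)-\KL(P\|P_i),
\]
where $H$ is Shannon entropy. For existence, their agent $i$ places mass
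$\varepsilon$ on a private outcome, mass $\varepsilon^{n+1}$ on each of the
other $n-1$ private outcomes, and the rest on a shared outcome. All three
terms of the identity vanish as $\varepsilon\to0$, and the work lies in
showing that the first vanishes most slowly. The construction has $n+1$
outcomes, so the range $3\le|\mathcal O|\le n$ requires a further step, such
as cloning the members of a smaller group.

We make two changes. Holding the mass of the second choices away from zero
removes the comparison of rates. Using two camps removes the link between the
number of agents and the number of outcomes.

For linear pools, Lee et al.\ show that $\sum_i\beta_i\Delta_i<0$ using the
identity above, strict concavity of entropy and nonnegativity of $\KL$. We
keep their weighted sum, and write it so that each term has the right sign.
For two outcomes, they note that the pool lies between the two agents, derive
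a closed form for the gap, and examine its sign in three cases. We keep the
first observation and replace the rest by an application of the linear case.

\paragraph{Related Work.}
The framework, the frontier, the use of a shared outcome with mutually
disfavored private ones, and the study of tilts of a fixed pool are due to
\citet{LKN}. Opinion pools go back to \citet{Stone}. The veto property of the
logarithmic pool is classical \citep[see][]{GenestZidek} and is recalled by
Lee et al. That a product can be much sharper than its factors is the idea
behind products of experts \citep{Hinton}. The inner sum in
\eqref{eq:linear} below is the symmetric divergence of \citet{Jeffreys}.
Appendix~\ref{app:parent} uses the standard fact that logarithmic pooling
averages log-odds; see \citet{NR} for its connection with scoring rules. No
result of these works is assumed in the proofs below.

\section{Proofs of Possibility and Impossibility}\label{app:proofs}

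\subsection{Existence by Mutual Veto}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Relabel the agents so that $b:=\beta_1\in(0,1)$, and fix distinct numbers
$a_1,\dots,a_n>1$. For $\varepsilon\in(0,1)$ let $P_i\propto w_i$, where
\[
w_1=(a_1,\,1,\,\varepsilon,\ \varepsilon,\dots,\varepsilon),
\qquad
w_i=(a_i,\,\varepsilon,\,1,\ \varepsilon,\dots,\varepsilon)\quad(i\ge2),
\]
and the trailing block has $|\mathcal O|-3\ge0$ entries. These agents are
strictly positive, and they give distinct probabilities to the first outcome.
Their logarithmic pool is
\[
P\propto\Bigl(\prod_i a_i^{\beta_i},\ \varepsilon^{1-b},\ \varepsilon^{b},\
\varepsilon,\dots,\varepsilon\Bigr).
\]
The first entry exceeds $1$. Hence every other outcome $o$ has
$P(o)\le\varepsilon^{\min(b,1-b)}$, while
$|\log w_i(o)|\le|\log\varepsilon|$. Let $\varepsilon\to0$. Since
$\varepsilon^\gamma\log\varepsilon\to0$ for every $\gamma>0$,
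\[
\E_P[\log w_i]\ \longrightarrow\ \log a_i,
\]
whereas
\[
\E_{P_i}[\log w_i]
=\frac{a_i\log a_i+(|\mathcal O|-2)\,\varepsilon\log\varepsilon}
      {a_i+1+(|\mathcal O|-2)\,\varepsilon}
\ \longrightarrow\ \frac{a_i}{a_i+1}\log a_i .
\]
By \eqref{eq:gap}, $\Delta_i\to(\log a_i)/(a_i+1)>0$. So all $n$ gaps are
positive once $\varepsilon$ is small enough.
\end{proof}

\subsection{Impossibility for Linear Pools and Binary Outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By definition, $\Delta_i=\sum_o\bigl(P(o)-P_i(o)\bigr)\log P_i(o)$. For the
linear pool, $\sum_i\beta_i\bigl(P(o)-P_i(o)\bigr)=0$ at every $o$. We may
therefore subtract $\log P(o)$ from each $\log P_i(o)$ in the weighted sum of
the gaps:
\begin{equation}\label{eq:linear}
\sum_i\beta_i\Delta_i
=-\sum_i\beta_i\sum_o\bigl(P_i(o)-P(o)\bigr)\bigl(\log P_i(o)-\log P(o)\bigr).
\end{equation}
Because $\log$ is strictly increasing, each product is positive unless
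$P_i(o)=P(o)$, when it is zero. So either every $P_i$ equals $P$ and every gap
is zero, or the sum is negative and some $\Delta_i<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
If the agents coincide, they equal $P$ and all gaps are zero. Otherwise, let
$P_j$ and $P_k$ give the smallest and largest odds to the first outcome. The
odds under $P$ are the weighted geometric mean of the agents' odds, so they
lie strictly between these extremes. Probability is increasing in the odds,
and there are only two outcomes, so $P=\lambda P_j+(1-\lambda)P_k$ for some
$\lambda\in(0,1)$. Theorem~\ref{thm:linear}, applied to the pair $P_j\ne P_k$
with weights $\lambda,1-\lambda$, gives $\Delta_{P_j}(P)<0$ or
$\Delta_{P_k}(P)<0$.
\end{proof}

This completes the proof of the frontier.

\begin{remark}[Degenerate weights]\label{rem:weights}
The hypotheses on the weights are those of \citet[Appendix E]{LKN}, and they
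cannot be omitted. If $\beta_i=1$, either pool equals $P_i$, so $\Delta_i=0$.
An agent of weight zero can then gain at no cost to the others: take
$\beta=(1,0)$, $P_1=(0.9,0.1)$ and $P_2=(0.6,0.4)$. Zero weights do not,
however, permit \emph{strict} unanimity in the linear or binary case, since
the proofs above apply to the agents of positive weight.
\end{remark}

\section{Strict Unanimity Around a Fixed Parent}\label{app:parent}

This appendix is independent of Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Proposition~\ref{prop:parent}]
Relabel so that $b:=\beta_1\in(0,1)$. Set $t_1=\eta(1-b)$ and $t_i=-\eta b$
for $i\ge2$. Then $0<|t_i|\le\eta$ and $\sum_i\beta_it_i=0$, so the
logarithmic pool of the $Q_{t_i}$ is $Q_0$. It remains to show that
$\Delta_{Q_t}(Q_0)>0$ whenever $0<|t|\le1$.

Put $L=\log16$ and $N=16(|\mathcal O|-2)\ge16$, so that the normalizing
constant of $Q_t$ is $Z_t=N+2\cosh t$. Up to an additive constant, $\log Q_t$
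is $(t-L,\,-t-L,\,0,\dots,0)$. Therefore
\[
\Delta_{Q_t}(Q_0)
=-\frac{2L}{Z_0}-\frac{2t\sinh t-2L\cosh t}{Z_t}
=\frac{2(\cosh t-1)}{Z_t}\left(\frac{NL}{N+2}-t\coth\frac t2\right).
\]
The second equality uses $\cosh t-Z_t/Z_0=N(\cosh t-1)/(N+2)$ and
$\sinh t=(\cosh t-1)\coth(t/2)$. Finally, $|\sinh x|\ge|x|$ gives
\[
t\coth\frac t2\ \le\ 2\cosh\frac12\ <\ 2.3\ <\ \frac89\log16\ \le\
\frac{NL}{N+2},
\]
so the gap is positive.
\end{proof}

\end{document}
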